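# QUASI-POLYNOMIAL SMOOTHED COMPLEXITY OF A RANDOMIZED SEQUENTIAL QUADRATIC PROGRAMMING METHOD UNDER A UNIFORM CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract** We propose a randomized sequential quadratic programming (SQP) method for nonconvex optimization. Its only subproblems are convex QP problems with a diagonal Hessian and linear systems. We analyze it when the linear term of the objective is perturbed by Gaussian noise of standard deviation $\sigma$. We assume a bounded feasible region, bounded derivatives up to order three, uniform linear independence of the nearly active constraint gradients, and a feasible starting point. Let $\Lambda$ bound the problem size, the constants in these assumptions and $1/\sigma$. Let $m$ be the largest number of inequalities that are nearly active at one point. With probability at least $1-2/\Lambda$, the method comes within distance $\epsilon$ of a strict local minimizer of the perturbed problem after $\Lambda^{O(1+\log(m+1)/\log\log\Lambda)}$ QP problems and $O(\log\log(1/\epsilon))$ linear systems, in exact arithmetic. Neither strict complementarity nor a second-order condition is assumed. The bound is quasi-polynomial in general and polynomial for equality constrained problems. For a nonconvex QP problem satisfying the assumptions, the local minimizer is obtained exactly.

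**Keywords:** Nonlinear programming, sequential quadratic programming method, smoothed analysis, active set identification, nonconvex quadratic programming

## 1. Introduction

This paper studies how many tractable subproblems are needed to compute a local minimizer of

$$
\begin{array}{ll}
\text{minimize} & f(x)-c^Tx\\
\text{subject to} & g_j(x)=0\ (j\in J_E),\\
& g_j(x)\ge 0\ (j\in J_I),
\end{array}\tag{1.1}
$$

where $f,g_j:\Re^n\to\Re$ are three times continuously differentiable and need not be convex. We use the smoothed model of Spielman and Teng [17]: the functions are chosen arbitrarily, and then $c$ is drawn from $N(0,\sigma^2I)$.

Yamashita and Dan [19] replaced the nonconvex subproblem of the trust region SQP method by two easier ones. A convex QP problem with a diagonal Hessian reduces a penalty function and predicts the active set. A linear system then gives the Newton step for that set. Related two-phase methods appear in [13, 14]. If the iterates converge to a suitably nondegenerate solution, the prediction is eventually correct [19, Lemma 5.1]. That result does not bound the time until this happens.

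A good worst-case bound is unlikely for any method. Finding a local minimizer of a quadratic function over a polytope is NP-hard [1], and it remains so over a box [7]. Even finding a KKT point over a box is CLS-complete [12]. The general positive results concern approximate stationarity, and their cost grows like a power of the inverse tolerance [4, 20]. Such bounds can be combined with quadratic convergence near a solution that is assumed to be nondegenerate [9].

Degeneracy disappears under generic perturbations [18], so one may hope for a much better bound in the smoothed model. However, estimates that treat all stationary points at once, such as a union bound over active sets or the quantitative Sard theorem [21], give margins that are exponentially small in the dimension. The isolation argument of Beier and Vöcking [3] gives polynomial margins, but it concerns the global optimum, which a local method need not reach.

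We propose a method that reaches a well-conditioned local minimizer by itself. It moves the linear term along a short random walk that *ends* at the given vector $c$, and it follows the walk with convex QP steps. Suppose that the data are bounded, the nearly active constraint gradients are uniformly independent, and a feasible point is known. With $\Lambda$ and $m$ as in Assumption 2.1 below, we prove that

$$
\Lambda^{O\left(1+\frac{\log(m+1)}{\log\log\Lambda}\right)}\tag{1.2}
$$

convex QP problems suffice, with probability at least $1-2/\Lambda$, to enter the region of quadratic convergence of a strict local minimizer of (1.1). Under these assumptions there are two main consequences.

- If $m$ is bounded by a fixed power of $\log\Lambda$, the total number of subproblems is polynomial in $\Lambda$, plus $O(\log\log(1/\epsilon))$. This includes all equality constrained problems in our class.
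- For a box constrained QP problem with coefficients in $[-1,1]$ before perturbation, an exact local minimizer is found with probability $1-p$ in $(n/(\sigma p))^{O(\log n/\log\log n)}$ arithmetic operations.

We know of no earlier quasi-polynomial smoothed bound, even for an exact KKT point of a general box constrained QP problem. We do not obtain a polynomial bound for all $m$, and our exponents are much too large for computation.

The closest smoothed results known to us concern the flip method for local maximum cuts. They are quasi-polynomial on general graphs [6, 11] and polynomial on complete graphs [2]. Several ingredients of our method also have precedents. Perturbing the data during a local search is the idea of the noising heuristic [5]. Linear terms driven by a random walk occur in stochastic localization [10] and in online prediction [8]. Balancing a union bound against the number of independent near-equalities is the technique of [2, 11]. Our contribution is a stability estimate along the walk (Lemma 4.5), which allows this counting argument to be repeated on smaller and smaller sets of constraints (Lemma 4.6).

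Section 2 gives the subproblems and the assumptions, and Section 3 states the algorithm. Section 4 analyzes its global phase. Section 5 treats the local phase and proves the main theorem. Section 6 gives a polynomial bound for problems whose solutions are 0–1 vectors. Section 7 lists open questions.

## 2. Preliminaries

All vector norms are Euclidean unless marked otherwise. We define

$$
L(x,y)=f(x)-\sum_{j\in J_E\cup J_I}y_jg_j(x),\qquad
v(x)=\sum_{j\in J_E}|g_j(x)|+\sum_{j\in J_I}|\min\{0,g_j(x)\}|.
$$

The stationarity condition for (1.1) is then $\nabla_xL(x,y)=c$. The following assumption is in force in Sections 2–5.

**Assumption 2.1** *An integer $\Lambda\ge10$ with the following properties is known.*

**(1)** *We have $n\le\Lambda$, $|J_E\cup J_I|\le\Lambda$ and $1/\Lambda\le\sigma\le1$.*

**(2)** *The set $U=\{x\mid v(x)\le1/\Lambda\}$ lies in the ball $\|x\|\le\Lambda$. Within distance $1$ of $U$, the value $|f|$ and the operator norms of the first three derivatives of $f$ and of each $g_j$ are at most $\Lambda$.*

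**(3)** *For $x\in U$, let $A(x)=J_E\cup\{j\in J_I\mid g_j(x)\le1/\Lambda\}$. Then*

$$
\Big\|\sum_{j\in A(x)}w_j\nabla g_j(x)\Big\|\ge\|w\|/\Lambda\qquad(w\in\Re^{A(x)}).
$$

*In addition, a feasible point $x^{init}$, fixed before $c$ is drawn, is known. We put $m=\max_{x\in U}|A(x)\cap J_I|$.*

Condition (3) implies $m\le n$. It holds, with $\Lambda$ polynomial in $n$, for the unit box, the standard simplex and the unit sphere. The assumption remains valid when $\Lambda$ is increased, and $m$ does not increase.

Set $\rho=6\Lambda^2$ and $\beta=7\Lambda^4$. For a linear term $c'$, the penalty function is

$$
F_{c'}(x)=f(x)-c'^Tx+\rho v(x).
$$

We use the two subproblems of [19]. The first is the convex QP problem

$$
\begin{array}{ll}
\text{minimize} & \frac{\beta}{2}\|d\|^2+(\nabla f(x)-c')^Td\\
\text{subject to} & g_j(x)+\nabla g_j(x)^Td=0\ (j\in J_E),\\
& g_j(x)+\nabla g_j(x)^Td\ge0\ (j\in J_I).
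\end{array}\tag{2.1}
$$

Its solution $d$ and multiplier $y$ satisfy

$$
\nabla_xL(x,y)=c'-\beta d,\qquad y_j\big(g_j(x)+\nabla g_j(x)^Td\big)=0,\qquad y_j\ge0\ (j\in J_I).\tag{2.2}
$$

If the multiplier is not unique, we take the one of least norm. The second subproblem, for a working set $S$, is

$$
\begin{pmatrix}\nabla_x^2L(x,y)&-\nabla g_S(x)\\ \nabla g_S(x)^T&0\end{pmatrix}
\begin{pmatrix}d\\ y_S^+\end{pmatrix}
=\begin{pmatrix}c-\nabla f(x)\\-g_S(x)\end{pmatrix},\tag{2.3}
$$

where multipliers outside $S$ are zero.

We write $O_\Lambda(a)$ for a quantity whose norm is at most $\Lambda^Ca$, with $C$ an absolute constant. We put

$$
P=\Lambda^{C_0},
$$

where $C_0$ is a sufficiently large absolute integer. Only finitely many exponents $C$ occur below, and none depends on $C_0$. We may therefore assume that $P>8\beta$ and that **every factor hidden in $O_\Lambda$ is at most $P/10$.**

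We also use three elementary facts about $\xi\sim N(0,I)$.

- **(G1)** $\mathbb E\max\{0,w^T\xi\}=\|w\|/\sqrt{2\pi}$.
- **(G2)** The total variation distance between the laws of $\sigma\xi$ and $\sigma\xi+w$ is at most $\|w\|/\sigma$.
- **(G3)** If $M$ is an affine subspace of codimension at least $e$ and $0<\theta\le1$, then $\Pr[\operatorname{dist}(\xi,M)\le\theta]\le\theta^e$.

For (G3), note that $e$ independent standard normal coordinates must each fall in an interval of length $2\theta$.

## 3. Algorithm

Let $q=\log_3P$, and let $\kappa$ be the least nonnegative integer with $q^\kappa>m$. The step size and the time scale of the walk are

$$
\eta=P^{-10\kappa-30},\qquad T=P^{-4}\eta^{-2}.\tag{3.1}
$$

The following procedure is applied only to points with $v(x)\le1/\beta$.

**Procedure DESCENT$(x,c')$**

Solve (2.1) to obtain $(d,y)$. If

$$
v(x+d)\le1/\beta\quad\text{and}\quad F_{c'}(x+d)\le F_{c'}(x)-\eta^4,
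$$

replace $x$ by $x+d$ and repeat. Otherwise return $(x,y)$. □

**Algorithm RWSQP**

**Step 0.** Draw $K$ uniformly from $\{T+1,\dots,2T\}$, and draw independent vectors $\xi_1,\dots,\xi_K\sim N(0,I)$. Set

$$
c_k=c-\eta\sum_{i=k+1}^{K}\xi_i\qquad(0\le k\le K).\tag{3.2}
$$

Set $(x_0,y_0):=\mathrm{DESCENT}(x^{init},c_0)$ and $k:=1$.

**Step 1.** Let $x'$ be the point returned by $\mathrm{DESCENT}(x_{k-1},c_k)$.

**Step 2.** Let $x''$ be the first minimizer of $F_{c_k}$ in the list $x',x_0,\dots,x_{k-1}$. Set $(x_k,y_k):=\mathrm{DESCENT}(x'',c_k)$.

**Step 3.** If $k<K$, increase $k$ by one and return to Step 1.

**Step 4.** Fix $S=J_E\cup\{j\in J_I\mid y_{K,j}>0\}$. Starting from $(x_K,y_K)$, repeatedly solve (2.3) and replace $(x,y_S)$ by $(x+d,y_S^+)$. □

Note that $c_K=c$. The algorithm does not need to know how the given objective splits into $f$ and $-c^Tx$. At iteration $k$ it simply adds its own linear function $(c-c_k)^Tx$.

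Step 2 ensures that

$$
F_{c_k}(x_k)\le F_{c_k}(x_s)\qquad(0\le s\le k).\tag{3.3}
$$

## 4. Global Behavior of Our Algorithm

This section shows that $(x_K,y_K)$ satisfies strict complementarity and the second-order sufficient condition with explicit margins. We begin with three deterministic lemmas. The first is a quantitative form of [19, Lemma 4.1].

**Lemma 4.1** *If $v(x)\le1/\beta$, then (2.1) is feasible. If also $\|c'\|\le\Lambda$, then $\|y\|\le5\Lambda^2$, $v(x+d)\le1/\beta$, and*

$$
F_{c'}(x+d)\le F_{c'}(x)-\frac\beta2\|d\|^2-v(x).\tag{4.1}
$$

**Proof:** Let $d^0$ be the least-norm solution of

$$
\nabla g_j(x)^Td^0=-g_j(x)\ \ (j\in J_E),\qquad
\nabla g_j(x)^Td^0=\max\{0,-g_j(x)\}\ \ (j\in A(x)\cap J_I).
$$

Assumption 2.1 (3) gives $\|d^0\|\le\Lambda v(x)\le\Lambda/\beta$. Every vector of norm at most $3\Lambda/\beta$ strictly satisfies the linearized constraints outside $A(x)$, because $3\Lambda^2/\beta<1/\Lambda$. Hence $d^0$ is feasible.

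The solution $d$ is the projection of $-(\nabla f(x)-c')/\beta$ onto the feasible set of (2.1). Projections are nonexpansive, so

$$
\|d\|\le\|d^0\|+2\Lambda/\beta\le3\Lambda/\beta.
$$

Thus $y$ vanishes outside $A(x)$, and (2.2) gives $\|y\|\le\Lambda\|\beta d+\nabla f(x)-c'\|\le5\Lambda^2$. By (2.2) and Taylor's theorem,

$$
(\nabla f(x)-c')^Td=-\beta\|d\|^2-\sum_jy_jg_j(x)\le-\beta\|d\|^2+5\Lambda^2v(x),
$$

$$
v(x+d)\le\tfrac12\Lambda^2\|d\|^2\le1/\beta.
$$

Consequently,

$$
F_{c'}(x+d)-F_{c'}(x)\le\big(-\beta+\tfrac12\Lambda+3\Lambda^4\big)\|d\|^2-\Lambda^2v(x),
$$

which implies (4.1). □

For every $c'$, DESCENT stays in $U$ and terminates, since $F_{c'}$ is bounded on $U$.

**Lemma 4.2** *If $\|c'\|\le\Lambda$, DESCENT solves at most $3\Lambda^2\eta^{-4}+1$ QP problems. Its output satisfies $y=O_\Lambda(1)$, $y_j\ge0$ for $j\in J_I$, and*

$$
\nabla_xL(x,y)=c'+O_\Lambda(\eta^2),\qquad v(x)\le\eta^2,\qquad
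g_j(x)=O_\Lambda(\eta^2)\ \text{ if } j\in J_E\text{ or }y_j\ne0.\tag{4.2}
$$

**Proof:** On the set $v\le1/\beta$, the values of $F_{c'}$ differ by at most $2\Lambda+2\Lambda^2+1\le3\Lambda^2$. This bounds the number of accepted steps. At termination, Lemma 4.1 gives $\frac\beta2\|d\|^2+v(x)<\eta^4$. The remaining assertions follow from (2.2). □

**Lemma 4.3** *Let $a\in U$ and $\|x-a\|\le R\le1$. Let $y,b=O_\Lambda(1)$ vanish outside $A(a)$, and suppose that $\nabla_xL(x,y)-\nabla_xL(a,b)=O_\Lambda(R)$. Then $y-b=O_\Lambda(R)$ and, with $G=\nabla_x^2L(a,b)$,*

$$
\nabla_xL(x,y)-\nabla_xL(a,b)=G(x-a)-\sum_j(y_j-b_j)\nabla g_j(a)+O_\Lambda(R^2).\tag{4.3}
$$

**Proof:** The left side of (4.3) equals

$$
[\nabla_xL(x,y)-\nabla_xL(a,y)]-\sum_j(y_j-b_j)\nabla g_j(a).
$$

The bracket is $O_\Lambda(R)$, so Assumption 2.1 (3) gives $y-b=O_\Lambda(R)$. The bracket also equals $\nabla_x^2L(a,y)(x-a)+O_\Lambda(R^2)$. Replacing $y$ by $b$ in this expression changes it by $O_\Lambda(R^2)$. □

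We now introduce the **forward model**. In this model $c_0\sim N(0,\sigma^2I)$, the index $K$ and the standard normal vectors $\xi_1,\dots,\xi_{3T}$ are independent, and

$$
c_k=c_{k-1}+\eta\xi_k.
$$

The pairs $(x_k,y_k)$ are generated as in the algorithm, but for all $k\le3T$. Each pair depends only on $c_0,\dots,c_k$. The iterations after $K$ are used only in the proofs.

**Lemma 4.4** *The laws of $(K,c_0,\dots,c_K)$ in Algorithm RWSQP and in the forward model have total variation distance at most $1/P$.*

**Proof:** Condition on $K$ and $\xi_1,\dots,\xi_K$, which have the same law in both cases. Put $W=\eta\sum_{i\le K}\xi_i$. The vector $c_0$ has law $N(-W,\sigma^2I)$ in the algorithm and $N(0,\sigma^2I)$ in the forward model. By (G2), the distance is at most

$$
\mathbb E\|W\|/\sigma\le\Lambda\sqrt{2nT\eta^2}=O_\Lambda(P^{-2}).\qquad\square
$$

Lemmas 4.5–4.7 refer to the forward model. For $s\le k$, define

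$$
\Gamma_{s,k}=F_{c_k}(x_s)-F_{c_k}(x_k).
$$

This quantity is nonnegative by (3.3). The next lemma says that, at a random time, the iterates respond to the linear term like the minimizers of a strongly convex problem. Its proof uses only boundedness and (3.3).

**Lemma 4.5** *Let $1\le\ell\le T$ and $h=\eta\sqrt\ell$. Then*

$$
\mathbb E\,\Gamma_{K,K+1}=O_\Lambda(P^4\eta^2),\qquad
\mathbb E\|x_K-x_{K-\ell}\|=O_\Lambda(P^4h).\tag{4.4}
$$

**Proof:** Put $V_k=\mathbb EF_{c_k}(x_k)$. The increment $c_k-c_s$ has mean zero and is independent of $x_s$. Hence

$$
\mathbb E\,\Gamma_{s,k}=V_s-V_k.\tag{4.5}
$$

In particular, $V_k$ is nonincreasing, and

$$
V_0-V_{3T}=\mathbb E\,\Gamma_{0,3T}\le2\Lambda+1+2\Lambda\,\mathbb E\|c_{3T}\|=O_\Lambda(1).
$$

Averaging (4.5) over $K$ gives $\mathbb E\,\Gamma_{K,K+1}\le(V_0-V_{3T})/T$. Since $1/T=P^4\eta^2$, this is the first estimate.

For the second, fix $k\in\{T+1,\dots,2T\}$. The definition of $\Gamma$ gives

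$$
\Gamma_{k-\ell,k}+\Gamma_{k,k+\ell}=\Gamma_{k-\ell,k+\ell}+(c_{k+\ell}-c_k)^T(x_{k-\ell}-x_k).
$$

All three terms $\Gamma$ are nonnegative, so

$$
\Gamma_{k-\ell,k}+\Gamma_{k,k+\ell}\ge\max\{0,(c_{k+\ell}-c_k)^T(x_{k-\ell}-x_k)\}.
$$

The vector $c_{k+\ell}-c_k\sim N(0,h^2I)$ is independent of $x_{k-\ell}-x_k$. By (G1) and (4.5),

$$
\frac{h}{\sqrt{2\pi}}\,\mathbb E\|x_k-x_{k-\ell}\|\le V_{k-\ell}-V_{k+\ell}.
$$

When we sum over $k$, each difference $V_s-V_{s+1}$ is counted at most $2\ell$ times. The average of the right side is therefore at most

$$
\frac{2\ell}{T}(V_0-V_{3T})=O_\Lambda(P^4h^2).
$$

Division by $h$ gives the second estimate. □

Let $\mathcal B$ be the event that $\|c_k\|\le\Lambda$ for all $k\le3T$. We apply Markov's inequality to $\|c_0\|^2$ and Doob's maximal inequality to $\|c_k-c_0\|^2$, and obtain

$$
\Pr[\mathcal B\text{ fails}]\le\frac{n\sigma^2}{(\Lambda-1)^2}+3nT\eta^2\le\frac{5}{4\Lambda}+\frac1P.\tag{4.6}
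$$

The constraints that nearly violate strict complementarity form the sets

$$
I_k(r)=\{j\in J_I\mid g_j(x_k)\le r,\ y_{k,j}\le r\}.
$$

We examine them at the scales $r_i=P^{-10i-3}$, for $1\le i\le\kappa+1$.

**Lemma 4.6** *Let $1\le i\le\kappa$. Outside an event of probability at most $3/P$, the event $\mathcal B$ implies*

$$
|I_K(r_{i+1})|\le|I_K(r_i)|/q.
$$

**Proof:** Put

$$
h=P^{-10i-10},\qquad\ell=(h/\eta)^2,\qquad R=P^6h,\qquad r=r_i=P^7h,\qquad\delta=r_{i+1}=P^{-3}h.
$$

Then $\ell$ is an integer in $[1,T]$, and $\max\{\eta^2,R^2\}\le\delta\le R\le P^{-14}$. Write

$$
(a,b)=(x_{K-\ell},y_{K-\ell}),\qquad(x,y)=(x_K,y_K),\qquad G=\nabla_x^2L(a,b).
$$

We first define a family of affine subspaces that depends only on $(a,b)$. Let $I=I_{K-\ell}(r/2)$. Call a pair $(S,B)$ of disjoint subsets of $A(a)$ *admissible* if

$$
B\subseteq I,\qquad S\setminus I=J_E\cup\{j\in J_I\mid b_j>r/2\}.
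$$

There are at most $3^{|I|}$ admissible pairs. For each of them, define

$$
M(S,B)=\Big\{Gu-\sum_{j\in S}w_j\nabla g_j(a)+\sum_jb_j\nabla g_j(a)\ \Big|\
w\in\Re^S,\ \ g_j(a)+\nabla g_j(a)^Tu=0\ (j\in S\cup B)\Big\}.
$$

By linear independence, $u$ ranges over an affine subspace of dimension $n-|S|-|B|$. Hence $M(S,B)$ has codimension at least $|B|$, whether or not $G$ is singular.

Condition on $K$ and $c_0,\dots,c_{K-\ell}$. The subspaces are then fixed, while $c_K-c_{K-\ell}\sim N(0,h^2I)$. Put $e=\lfloor|I|/q\rfloor+1$. By (G3), the probability that

$$
\operatorname{dist}\big(c_K-c_{K-\ell},M(S,B)\big)\le P^{-2}h\tag{4.7}
$$

holds for some admissible pair with $|B|\ge e$ is at most

$$
3^{|I|}P^{-2e}=P^{|I|/q-2e}\le P^{-e}\le1/P.
$$

We exclude this event. We also exclude the events $\|x-a\|>R$ and $\|c_K-c_{K-\ell}\|>R$. Each has probability at most $1/P$, by Lemma 4.5 and Markov's inequality.

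Now suppose that $\mathcal B$ holds. If $y_j\ne0$ or $b_j\ne0$, then (4.2) gives $g_j(a)=O_\Lambda(R)$, so $j\in A(a)$. Lemma 4.3 therefore applies. In particular,

$$
|y_j-b_j|\le r/4,\qquad|g_j(x)-g_j(a)|\le r/4\qquad\text{for all }j.\tag{4.8}
$$

Choose

$$
B=I_K(\delta),\qquad S=J_E\cup\{j\in J_I\mid y_j>\delta\}.
$$

We check that this pair is admissible. The two sets are disjoint, and (4.8) gives

$$
B\subseteq I\subseteq I_K(r).\tag{4.9}
$$

Consider $j\in J_I\setminus I$. If $b_j>r/2$, then $y_j>r/4$, so $j\in S$. Otherwise $g_j(a)>r/2$. Then $g_j(x)>r/4$, so $y_j=0$ by (4.2) and $j\notin S$. Thus $S\setminus I$ has the required form. Finally, (4.2) and the definition of $B$ give

$$
g_j(x)=O_\Lambda(\delta)\qquad(j\in S\cup B).\tag{4.10}
$$

These indices satisfy $g_j(a)=O_\Lambda(R)$, so they belong to $A(a)$.

It remains to verify (4.7). By (4.10) and $R^2\le\delta$,

$$
g_j(a)+\nabla g_j(a)^T(x-a)=O_\Lambda(\delta)\qquad(j\in S\cup B).
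$$

Assumption 2.1 (3) yields a vector $u=x-a+O_\Lambda(\delta)$ that satisfies these linearized equations exactly. Also, $0\le y_j\le\delta$ for $j\notin S$. From (4.2) and (4.3) we get

$$
c_K-c_{K-\ell}=Gu-\sum_{j\in S}y_j\nabla g_j(a)+\sum_jb_j\nabla g_j(a)+O_\Lambda(\delta).
$$

Since $P\delta=P^{-2}h$, this proves (4.7). By the first exclusion, $|B|<e$, that is, $|B|\le|I|/q$. The lemma now follows from (4.9). □

Put $\mu=r_{\kappa+1}=P^{17}\eta$, and define

$$
S_K=J_E\cup\{j\in J_I\mid y_{K,j}>0\},\qquad
\mathcal T=\{u\mid\nabla g_j(x_K)^Tu=0\ (j\in S_K)\}.
$$

Let $\lambda_K$ be the minimum of $u^T\nabla_x^2L(x_K,y_K)u$ over the unit vectors of $\mathcal T$, with $\lambda_K=+\infty$ if $\mathcal T=\{0\}$. We show next that a direction of small or negative curvature would make $\Gamma_{K,K+1}$ too large.

**Lemma 4.7** *Outside an event of probability at most $3/P$, the conditions $\mathcal B$ and $I_K(\mu)=\emptyset$ imply $\lambda_K>P^{-10}$.*

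**Proof:** Write $(a,b)=(x_K,y_K)$, $S=S_K$, $G=\nabla_x^2L(a,b)$ and $\xi=\xi_{K+1}$. There is nothing to prove if $\mathcal T=\{0\}$. Otherwise choose a unit vector $w\in\mathcal T$ attaining $\lambda_K$, measurably in $(a,b)$. It is independent of $\xi$. By Lemma 4.5, Markov's inequality and (G3), outside an event of probability at most $3/P$ we have

$$
\Gamma_{K,K+1}\le P^6\eta^2,\qquad\|\xi\|\le P,\qquad|w^T\xi|\ge1/P.\tag{4.11}
$$

After changing the sign of $w$ if necessary, $w^T\xi\ge1/P$.

Suppose that $\mathcal B$ holds, $I_K(\mu)=\emptyset$ and $\lambda_K\le P^{-10}$. By (4.2), we have $S\subseteq A(a)$ and

$$
b_j>\mu\quad(j\in S\cap J_I),\qquad g_j(a)>\mu\quad(j\in J_I\setminus S).\tag{4.12}
$$

Let $z_0=a$ and $z_{i+1}=z_i+d_i$, where $(d_i,y^i)$ solves (2.1) at $z_i$ with $c'=c_{K+1}$. Step 1 of iteration $K+1$ follows this sequence until a step is rejected. Put $R=P^8\eta$ and $s_i=w^T(z_i-a)$.

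We prove by induction on $i<P^9$ that $d_i$ is accepted and that

$$
s_{i+1}-s_i\ge\frac{\eta}{2\beta P},\qquad|g_j(z_{i+1})|\le\Lambda R^2\quad(j\in S).\tag{4.13}
$$

Assume this for all earlier indices. Then $s_i\ge0$ and $g_S(z_i)=O_\Lambda(R^2)$; for $i=0$ the latter follows from (4.2).

The accepted steps reduce $F_{c_{K+1}}$ by at most $\Gamma_{K,K+1}$ in total. If $d_i$ is rejected, it gives a reduction smaller than $\eta^4$. In either case, (4.1) and (4.11) yield

$$
\sum_{l\le i}\|d_l\|^2\le\frac2\beta\big(P^6\eta^2+\eta^4\big)\le P^6\eta^2.
$$

Hence $\|d_i\|\le R$ and, by the Cauchy–Schwarz inequality, $\|z_i-a\|\le R$.

If $j\in J_I$ and $y^i_j>0$, then (2.2) gives $g_j(a)=O_\Lambda(R)$. Since $PR<\mu$, (4.12) shows that $j\in S$. Thus $y^i$ vanishes outside $S$. Moreover,

$$
\nabla_xL(z_i,y^i)-\nabla_xL(a,b)=\eta\xi-\beta d_i+O_\Lambda(\eta^2)=O_\Lambda(R).\tag{4.14}
$$

Lemma 4.3 gives $y^i-b=O_\Lambda(R)$, so $y^i_j>0$ for all $j\in S\cap J_I$. All linearized constraints in $S$ are therefore active at $d_i$. Taylor's theorem now gives the second assertion of (4.13).

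Both $g_S(a)$ and $g_S(z_i)$ are $O_\Lambda(R^2)$, so $\nabla g_S(a)^T(z_i-a)=O_\Lambda(R^2)$. Thus $z_i-a$ is within $O_\Lambda(R^2)$ of $\mathcal T$. Since $w$ is an eigenvector of the compression of $G$ to $\mathcal T$,

$$
w^TG(z_i-a)=\lambda_Ks_i+O_\Lambda(R^2).
$$

We multiply (4.3) by $w^T$ and use (4.14) to get

$$
\beta(s_{i+1}-s_i)=\eta\,w^T\xi-\lambda_Ks_i+O_\Lambda(R^2)
\ge\frac\eta P-\frac{\eta}{P^2}-P^{17}\eta^2\ge\frac{\eta}{2P}.
$$

Here we used $0\le s_i\le R$. This is the first assertion of (4.13). By (4.1), the step reduces the penalty function by at least $\eta^2/(8\beta P^2)\ge\eta^4$, so it is accepted. The induction is complete.

The first $P^9$ steps give

$$
\Gamma_{K,K+1}\ge\frac{P^7\eta^2}{8\beta}>P^6\eta^2,
$$

which contradicts (4.11). □

**Theorem 4.1** *Let Assumption 2.1 hold. With probability at least $1-2/\Lambda$ over $c$ and the random choices of Algorithm RWSQP,*

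$$
\|c_k\|\le\Lambda\ \ (0\le k\le K),\qquad I_K(\mu)=\emptyset,\qquad\lambda_K>P^{-10}.\tag{4.15}
$$

**Proof:** Consider first the forward model. Since $r_1\le1/\Lambda$, we have $|I_K(r_1)|\le m$. Suppose that $\mathcal B$ holds and that none of the exceptional events of Lemmas 4.6 and 4.7 occurs. Applying Lemma 4.6 at all $\kappa$ scales gives

$$
|I_K(\mu)|\le m/q^\kappa<1.
$$

Lemma 4.7 then gives $\lambda_K>P^{-10}$.

The event (4.15) depends only on $(K,c_0,\dots,c_K)$. By Lemma 4.4 and (4.6), its failure probability for the algorithm is at most

$$
\frac5{4\Lambda}+\frac{3\kappa+5}{P}.
$$

This is at most $2/\Lambda$, because $\kappa\le\Lambda$ and $P\ge\Lambda^4$. □

**Remark 4.1** *The scales in Lemma 4.6 need not be independent, since their exceptional events are combined by a union bound. At each scale, Lemma 4.5 restricts the enumeration of working sets to the constraints left undecided at the previous scale. This is why a margin of size $P^{-O(1+\kappa)}$ replaces an exponentially small one.* □

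## 5. Local Property and Complexity of Our Algorithm

For Step 4 we use the Newton–Kantorovich theorem [16, Section 12.6] in the following form. Suppose that $\Phi'$ is $\gamma$-Lipschitz on the ball of radius $1$ about $z_0$, and that

$$
\|\Phi'(z_0)^{-1}\|\le\omega,\qquad\|\Phi'(z_0)^{-1}\Phi(z_0)\|\le\alpha\le\tfrac14,\qquad\gamma\omega\alpha\le\tfrac14.
$$

Then the Newton iterates $z_i$ are well defined and converge to a zero $z^*$ of $\Phi$. They satisfy $\|z_0-z^*\|\le2\alpha$ and $\|z_i-z^*\|\le2^{-2^i}$.

**Theorem 5.1** *Let Assumption 2.1 hold, and let $c\sim N(0,\sigma^2I)$. There is an absolute constant $C$ such that, with probability at least $1-2/\Lambda$, Algorithm RWSQP has the following properties.*

**(1)** *The number of convex QP problems solved is at most*

$$
\Lambda^{C\left(1+\frac{\log(m+1)}{\log\log\Lambda}\right)}.
$$

**(2)** *Step 4 converges to a KKT pair $(x^*,y^*)$ of (1.1) that satisfies linear independence, strict complementarity and the second-order sufficient condition. In particular, $x^*$ is a strict local minimizer.*

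**(3)** *After $i$ linear systems, the distance to $(x^*,y^*)$ is at most $2^{-2^i}$. If $f$ is quadratic and all $g_j$ are affine, the first linear system gives $(x^*,y^*)$ exactly.*

**Proof:** We work on the event (4.15). DESCENT is called at most $4T+1$ times. By Lemma 4.2 and (3.1), the number of QP problems is at most

$$
(4T+1)(3\Lambda^2\eta^{-4}+1)\le\eta^{-6}=P^{60\kappa+180}.
$$

Since $q\ge\log\Lambda$, we have $\kappa\le1+\log(m+1)/\log\log\Lambda$. This proves (1).

Step 4 is Newton's method for

$$
\Phi(x,y_S)=\begin{pmatrix}\nabla f(x)-c-\nabla g_S(x)y_S\\ g_S(x)\end{pmatrix},
$$

started at $z_0=(x_K,y_{K,S})$. Because $c_K=c$, Lemma 4.2 gives $\Phi(z_0)=O_\Lambda(\eta^2)$. Assumption 2.1 (2) gives $\gamma=O_\Lambda(1)$.

To bound the inverse Jacobian, consider $\Phi'(z_0)(u,w)=(e_1,e_2)$ with a right side of norm one. The second block determines the component of $u$ orthogonal to $\mathcal T$, and this component is $O_\Lambda(1)$. The projection of the first block onto $\mathcal T$ determines the other component, which is $O_\Lambda(P^{10})$ because $\lambda_K>P^{-10}$. The rest of the first block determines $w=O_\Lambda(P^{10})$. Thus we may take

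$$
\omega=O_\Lambda(P^{10}),\qquad\alpha=O_\Lambda(P^{10}\eta^2).
$$

Since $\eta\le P^{-30}$, the Newton–Kantorovich theorem applies. It gives a zero $z^*=(x^*,y_S^*)$ with

$$
z^*-z_0=O_\Lambda(P^{10}\eta^2),\tag{5.1}
$$

and the rate in (3). In the QP case $\Phi$ is affine, so one step is exact.

The margins (4.12) hold on the event (4.15). Together with (5.1), they give

$$
y_j^*>0\quad(j\in S\cap J_I),\qquad g_j(x^*)>0\quad(j\in J_I\setminus S).
$$

With $y^*_j=0$ outside $S$, we obtain a strictly complementary KKT pair. Linear independence follows from Assumption 2.1 (3).

Finally, let $u$ be a unit vector with $\nabla g_S(x^*)^Tu=0$. By (5.1), it is within $O_\Lambda(P^{10}\eta^2)$ of $\mathcal T$. Hence

$$
u^T\nabla_x^2L(x^*,y^*)u\ge P^{-10}-P^{11}\eta^2>0,
$$

which proves (2). □

The comparisons in Step 2 need only $O(T^2)$ inner products in total, so they obey a bound of the same form. If $m\le(\log\Lambda)^s$ for a fixed $s$, the bound in (1) is polynomial in $\Lambda$. Any failure probability $p$ can be obtained by increasing $\Lambda$ to at least $2/p$.

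**Corollary 5.1** *Let $n\ge3$, $0<\sigma\le1$ and $0<p<1$. Let the symmetric matrix $Q$ and the vector $b$ have entries in $[-1,1]$, and let $c\sim N(0,\sigma^2I)$. With probability at least $1-p$, Algorithm RWSQP finds an exact strict local minimizer of*

$$
\text{minimize}\quad\tfrac12x^TQx+(b-c)^Tx\qquad\text{subject to}\quad x\in[0,1]^n,
$$

*using $(n/(\sigma p))^{O(\log n/\log\log n)}$ real arithmetic operations and random samples.*

**Proof:** Assumption 2.1 holds with $\Lambda=\lceil\max\{10n^2,1/\sigma,2/p\}\rceil$, $m=n$ and $x^{init}=0$. Subproblem (2.1) is solved by one gradient evaluation followed by clipping each coordinate. The assertion follows from Theorem 5.1. □

## 6. Problems with 0–1 Solutions

When distinct candidate solutions are at distance at least one, a single scale suffices and the bound becomes polynomial.

Let $X\subseteq\{0,1\}^n$, and let each $x\in X$ have a fixed neighborhood $N(x)\subseteq X$. Suppose that the values of $f:X\to\Re$ lie in an interval of length $\Delta$. In this section $F_w(x)=f(x)-w^Tx$. An *improvement oracle* is a fixed measurable rule that takes $x$ and $w$, and either returns $x'\in N(x)$ with $F_w(x')<F_w(x)$ or reports that none exists. In the latter case $x$ is called locally optimal for $w$.

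**Theorem 6.1** *Let $c\sim N(0,\sigma^2I)$ and $0<p<1$. Given a fixed point $x_0\in X$ and an improvement oracle, a randomized algorithm finds a point that is locally optimal for $c$, with probability at least $1-p$, in at most*

$$
T=\big\lceil32\pi n(\Delta/\sigma+2n)^2p^{-4}\big\rceil
$$

*oracle calls.*

**Proof:** Define $\eta$ by $T\eta^2=p^2\sigma^2/(4n)$. Draw $K$ uniformly from $\{0,\dots,T-1\}$, and define $c_k$ by (3.2). For $k<K$, call the oracle at $(x_k,c_k)$. If it returns $x'$, let $x_{k+1}$ be the better of $x_k$ and $x'$ for $c_{k+1}$. Otherwise let $x_{k+1}=x_k$. The output is $x_K$.

As in Lemma 4.4, passing to the forward model changes probabilities by at most $\sqrt{nT\eta^2}/\sigma=p/2$. Run that model for $T$ steps. We always have $\Gamma_{k,k+1}\ge0$. If $x_k$ is not locally optimal for $c_k$, then

$$
\Gamma_{k,k+1}\ge\max\{0,\eta\,\xi_{k+1}^T(x'-x_k)\}.
$$

Since $\|x'-x_k\|\ge1$, the conditional expectation of the right side is at least $\eta/\sqrt{2\pi}$ by (G1).

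Identity (4.5) does not use (3.3), so it holds here as well. Summing it over $k$ gives

$$
\frac{T\eta}{\sqrt{2\pi}}\Pr[x_K\text{ is not locally optimal for }c_K]
\le\mathbb E\,\Gamma_{0,T}\le\Delta+\mathbb E\|c_T\|_1\le\Delta+2n\sigma.
$$

By the choice of $T$, this probability is at most $p/2$. □

**Corollary 6.1** *Let $f$ be continuously differentiable and concave in each variable on $[0,1]^n$, with values there in an interval of length $\Delta$. Let $c\sim N(0,\sigma^2I)$. A strict local minimizer of $f(x)-c^Tx$ on the box can be found with probability at least $1-p$ in at most $(n+1)T$ objective evaluations, with $T$ as in Theorem 6.1.*

**Proof:** Apply Theorem 6.1 to the vertices of the box, with adjacent vertices as neighbors. Almost surely no two vertices have the same value, so a locally optimal vertex is strictly better than its neighbors. By concavity along the edges, the derivative along every edge leaving that vertex is positive. Hence the vertex is a strict local minimizer on the box. □

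**Remark 6.1** *Take $X$ to be the set of cut vectors of an arbitrary graph with $n$ edges, whose weights in $[-1,1]$ receive Gaussian perturbations with $\sigma\le1$. Theorem 6.1 then finds an exact local maximum cut in $O(n^3\sigma^{-2}p^{-4})$ oracle calls. The results of [2, 6, 11] concern the flip method with fixed weights, about which our theorem says nothing. Without perturbation, approximate local optima were already known to be computable in polynomial time [15].* □

## 7. Concluding Remarks

We have shown that the two subproblems of [19] suffice to compute a strict local minimizer of a smoothed nonconvex problem, given bounded data, a uniform constraint qualification and a feasible starting point. With high probability, the number of subproblems is quasi-polynomial in $\Lambda$, plus a doubly logarithmic term in the accuracy. It is polynomial in $\Lambda$ when few inequalities can be nearly active together.

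Three questions remain open. The first is whether (1.2) can be made polynomial for every $m$; our proof loses a polynomial factor at each of the $\kappa$ scales. The second is whether perturbing the constraints can replace Assumption 2.1 (3). The third is whether an adaptive choice of $\eta$, $T$ and $\beta$ leads to a useful implementation. Our parameters were chosen for the proofs, and we have made no numerical experiments.
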